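# Removing Local Minima from Variational Quantum Optimization with CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms for combinatorial optimization can stall in local minima that never produce an optimal solution. Barkoutsos et al. replaced the expected energy by its Conditional Value-at-Risk (CVaR) at a level $\alpha$, and observed that this changes the local minima. We ask whether it can remove all the non-global ones, and prove that it can with a linear number of parameters. If the samples of $k$ product states on $n$ qubits are pooled, every local minimum is global for every diagonal Hamiltonian if and only if $\alpha\le(k-1+2^{1-n})/k$. One product state thus needs an exponentially small $\alpha$, whereas two allow every $\alpha\le 1/2$. A variant with $k(n+1)$ angles has no degenerate saddles either: every non-optimal point can be left at second order. With the expected value or a Gibbs objective, that property requires $2^n-1$ parameters. These results concern the shape of the landscape and do not imply fast convergence.

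## 1 Introduction

Variational algorithms such as VQE [2] and QAOA [3] treat a combinatorial optimization problem by encoding it in a diagonal Hamiltonian $H$ and tuning a circuit so as to solve

$$\min_\theta\ \langle\psi(\theta)|H|\psi(\theta)\rangle. \tag{1}$$

Local minima are a basic obstacle. Problem (1) is NP-hard even for product states [4], and shallow circuits can be full of poor local minima [5]. Lee et al. [6] remove all local minima for MaxCut with a circuit of commuting gates that has $2^{n-1}-1$ parameters. They also show that polynomially many parameters cannot suffice in their family unless P = NP.

Barkoutsos et al. [1] changed the objective instead of the circuit. They minimize $\mathrm{CVaR}_\alpha$, the average of the lowest $\alpha$-fraction of the measured energies. Their Proposition 5.1 shows by example that the local minima of this objective and of (1) need not correspond. Kolotouros and Wallden [7] use this fact heuristically, by varying $\alpha$ during the optimization. CVaR has also been studied numerically on product and entangled states [8], and compared with Gibbs-type objectives [9, 10]. To our knowledge, no earlier result says when a CVaR landscape is free of non-global local minima.

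In this paper we show that a small circuit, independent of the problem, has such a landscape for all diagonal Hamiltonians at once. The circuit prepares one of $k$ product states, chosen uniformly, and we determine the exact range of $\alpha$ for which it works (Theorem 4.1). For $k=2$ it is the depth-two variational form of [1], with one ancilla and some angles frozen. Its $2n$ parameters and its logarithmic depth are optimal up to constant factors. We then modify it so that all second-order stationary points are global minima (Theorem 5.1). Expected-value and Gibbs objectives need exponentially many parameters to do the same, so this separates CVaR from both.

Spare components have been used to improve landscapes before. The closest work we know is by Letourneau et al. [11], who minimize an expected value over sums of two product measures with variable masses. They characterize global optimality through local optimality at an auxiliary point, where one measure is reset to zero. Our weights are fixed and nothing is reset. With fixed weights the expected value splits into independent problems and keeps all its local minima, so the effect proved here comes from CVaR. Related ideas include adding a neuron to remove local minima [12], training a population on the reward of its best member [13], and quantile-based optimization with mixtures [14]. Benign landscapes are also known for regularized Gibbs samplers [15], which need not be efficiently samplable.

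Sections 2 and 3 describe the objective and the circuits. Section 4 treats local minima and Section 5 treats saddle points. Section 6 proves the limitations of shallower circuits and of other objectives, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2 The CVaR objective

Throughout, $n\ge2$. We view a diagonal Hamiltonian as a function $H:\{0,1\}^n\to\mathbb R$, with minimum $E_0$ and set of ground states $G$. It is a *QUBO* if it is a polynomial of degree at most two. We identify a variational form with the distribution $\mu_\theta$ of its $n$ output bits.

For a distribution $\mu$ and a real number $s$, put
$$g_s(\mu)=\sum_x\mu(x)\,(s-H(x))_+ .$$
The estimator of [1] converges, as the number of samples grows, to

$$\mathrm{CVaR}_\alpha(\mu)=\min_{\substack{0\le\nu\le\mu\\ \sum_x\nu(x)=\alpha}}\frac1\alpha\sum_x\nu(x)H(x)=\max_{s}\Big\{s-\frac{g_s(\mu)}{\alpha}\Big\}. \tag{2}$$

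The second equality is the formula of Rockafellar and Uryasev [16]. We write $F(\theta)=\mathrm{CVaR}_\alpha(\mu_\theta)$. The case $\alpha=1$ is (1).

For $\alpha<1$, the maximizers in (2) are the *$\alpha$-quantiles*, that is, the $s$ with $\mu(H<s)\le\alpha\le\mu(H\le s)$. They form an interval $[t,t']$, and

$$\mu(H<t)<\alpha<\mu(H\le t'). \tag{3}$$

Both endpoints are energies of positive probability, and no energy strictly between them has positive probability. We have $t<t'$ exactly when $\mu(H\le t)=\alpha$. Since the inequalities (3) are strict, every distribution close to $\mu$ has all its quantiles in $[t,t']$.

Finally, $F\ge E_0$, with equality exactly when $\mu(G)\ge\alpha$. We call a local minimum, strict or not, a *trap* if $\mu(G)<\alpha$ there. At a trap with $\alpha<1$ we have $t>E_0$.

## 3 Pooled variational forms

The form of depth $p$ in [1] alternates $p+1$ layers of Y-rotations with $p$ layers of controlled-Z gates on all pairs of qubits. At depth zero it outputs a product distribution $\pi_q$, in which bit $i$ equals one with probability $q_i=\sin^2(\theta_i/2)$. The map $\theta\mapsto q$ is continuous and open onto $[0,1]^n$, so local minima in $\theta$ and in $q$ correspond.

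We study the *pool of $k$ product states*,

$$\mu=\frac1k\sum_{j=1}^k\pi_{q^j},\qquad q^1,\dots,q^k\in[0,1]^n, \tag{4}$$

and call its terms *components*. One can sample it by choosing a component at random for each shot. All shots are ranked together when CVaR is computed.

For $k=2$ the pool also arises from the depth-two form on $n+1$ qubits. Give the ancilla the angles $0,\pi/2,0$ in the three rotation layers, and give qubit $i$ the angles $a_i,0,b_i$. The controlled-Z gates between data qubits cancel. Since $ZR_Y(a)|0\rangle=R_Y(-a)|0\rangle$, the resulting state is
$$\frac1{\sqrt2}\Big(|0\rangle\bigotimes_iR_Y(b_i+a_i)|0\rangle+|1\rangle\bigotimes_iR_Y(b_i-a_i)|0\rangle\Big).$$
Ignoring the ancilla gives (4), after an invertible linear change of the $2n$ angles. If the ancilla is first copied by a tree of CNOT gates, the depth in two-qubit gates is $O(\log n)$.

## 4 Local minima of CVaR

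Our first result determines exactly when the pool has traps.

**Theorem 4.1.** *Let $k\ge1$ and*
$$\alpha^*=\frac{k-1+2^{1-n}}{k}.$$

*(a) If $0<\alpha\le\alpha^*$, the pool (4) has no traps, for any diagonal Hamiltonian. More generally, for any distribution $\sigma$ and any $W\in(0,1]$, the form $(1-W)\sigma+\frac Wk\sum_j\pi_{q^j}$ has no traps when $0<\alpha\le W\alpha^*$.*

*(b) If $\alpha^*<\alpha\le1$, there is a QUBO for which (4) has a trap that samples the ground state with probability at most $2^{-n}$.*

Part (a) is proved in Appendix A. We prove (b) here, and then explain the mechanism behind (a).

Let $|x|$ denote the Hamming weight, and for $M>1$ consider the QUBO

$$H_M(x)=M\,|x|\,(n-|x|)+|x|/n. \tag{5}$$

It has $H_M(0^n)=0$, $H_M(1^n)=1$, and $H_M\ge M$ elsewhere. By (2),

$$F\ge M\Big(1-\frac{\mu(0^n)+\mu(1^n)}{\alpha}\Big). \tag{6}$$

Let $D$ be the compact set of parameters at which $\pi_{q^j}(0^n)\le\pi_{q^j}(1^n)$ for every $j$. Every product distribution satisfies $\pi_q(0^n)\pi_q(1^n)\le4^{-n}$. Hence $\mu(0^n)\le2^{-n}<\alpha$ on $D$. If one of the inequalities defining $D$ is tight, that component gives the two strings total probability at most $2^{1-n}$, so $\mu(0^n)+\mu(1^n)\le\alpha^*$. For $M$ large, (6) then gives $F>1$. On the other hand, $F=1$ when all components output $1^n$. The minimum of $F$ over $D$ is therefore attained where all the inequalities are strict. That point is a trap, which proves (b).

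To illustrate (a), take $n=k=2$, the Hamiltonian (5) and $\alpha\le1/2$. Put both components at $11$, which is a local minimum of the expected value. Now move the second component to $q=(1-\tau,1-\tau)$. The expected value becomes $1+(M-1)\tau+O(\tau^2)$. CVaR ignores the new strings of energy $M$, because the first component alone fills the tail, and for small $\tau$ it equals $1-\tau^2/(2\alpha)$.

This explains why basis states are not traps. The difficult points are the kinks $\mu(H\le t)=\alpha$, where any loss of probability from the tail is penalized. The proof shows that at a trap only one component can be held in place by this constraint. If two were, one could move while the other restored the probability of the tail at no cost. All the other components must lie entirely in the tail, which accounts for the term $k-1$ in $\alpha^*$. An entropy inequality for the remaining component gives the term $2^{1-n}$.

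Two components cover the range $\alpha\in[0.1,0.25]$ recommended in [1], and $\lceil1/(1-\alpha)\rceil$ components cover any $\alpha<1$. The distribution $\sigma$ may be the output of another circuit with its own trainable parameters, because a joint local minimum is also a local minimum in the $q^j$. Thus any form, QAOA included, loses its traps for $\alpha\le W/2$ once two product states of total weight $W$ are pooled with it.

**Corollary 4.2.** *Let $\alpha\le\alpha^*$ and $R>0$. From any initial angles of (4), repeatedly propose a step drawn uniformly from the ball of radius $R$, and accept it if $F$ decreases. For every diagonal Hamiltonian, $F$ converges to $E_0$ almost surely.*

To see this, let $\delta(\theta)$ be the expected decrease in one step from $\theta$. It is continuous on the torus of angles and vanishes only at local minima. The total decrease is bounded, so along the iterates $\sum_l\mathbb E\,\delta(\theta_l)<\infty$, and $\delta(\theta_l)\to0$ almost surely. Every limit point is then a local minimum, and has value $E_0$ by Theorem 4.1. As $F(\theta_l)$ is monotone, the claim follows.

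The convergence cannot be fast in general. For $k=2$ and $\alpha=1/2$, a point within $\ell_1$-distance $1/4$ of a local minimum, in the coordinates $q^j$, samples a ground state with probability at least $1/4$. Finding such a point in polynomial time for every QUBO would give $\mathrm{NP}\subseteq\mathrm{BQP}$. A similar coexistence of benign landscapes and hardness is studied in [17].

## 5 Saddle points of CVaR

Theorem 4.1 allows the descent to start only at high order. If a basis state is at distance $d$ from the nearest better string, $F$ decreases only at order $2d$ in the angles. We now remove this degeneracy.

Call $\theta$ *second-order stationary* for a function $F$ if
$$\liminf_{h\to0}\frac{F(\theta+h)-F(\theta)}{|h|^2}\ge0 .$$
For a $C^2$ function this says that the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is second-order stationary.

We allow the circuit to flag a shot as discarded. This outcome is written $\bot$, and may be given any energy $H(\bot)\ge\max_xH(x)$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/(n+2)$. A *flagged component* has $n+1$ angles, which determine $q_i=\sin^2(\theta_i/2)$ and $\lambda=\sin^2(\varphi/2)$. It works as follows.

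1. With probability $\frac1n\sum_iq_i(1-q_i)$, output $\bot$.
2. Otherwise, draw $x$ from $\pi_q$.
3. With probability $\lambda$, flip each bit of $x$ independently with probability $\eta$. Output $x$.

Step 1 is implemented by choosing $i$ uniformly, drawing two more bits with bias $q_i$, and flagging the outcome $(1,0)$. A component therefore takes $O(n)$ gates. With $q=x$ and $\lambda=0$, it outputs any prescribed string $x$ with certainty.

**Theorem 5.1.** *Pool $k\ge2$ flagged components with equal weights, and let $0<\alpha\le(1-\varepsilon)(1-1/k)$. For every diagonal Hamiltonian, every second-order stationary point of $F$ is a global minimum and satisfies $\mu(G)\ge\alpha$.*

For example, $2n+2$ angles suffice for every $\alpha<1/2$. The theorem follows from two statements, proved in Appendices B and C. The first holds for pools of arbitrary circuits.

**Proposition 5.2.** *Let $\mu_\theta=\sum_jw_j\rho^j_{\theta_j}$ be a distribution on a finite set. Assume that the weights $w_j>0$ are fixed, and that each $\rho^j$ is a $C^2$ function of its own unconstrained parameters $\theta_j$. Let $\alpha<1$, and let $\theta$ be second-order stationary for $F$. Then there is an $\alpha$-quantile $s$ such that, for all $j$ with at most one exception, $\theta_j$ is second-order stationary for $-g_s(\rho^j)$.*

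**Proposition 5.3.** *Let $f\ge0$ be a function of the outcomes that is not identically zero and has $f(\bot)=0$. At a second-order stationary point of $-\mathbb Ef$, a flagged component outputs some string $x$ with $f(x)>0$ with probability greater than $1-\varepsilon$.*

To deduce the theorem, suppose that $\theta$ is second-order stationary and $\mu(G)<\alpha$. Let $s$ be the quantile given by Proposition 5.2. Then $E_0<s\le H(\bot)$, so Proposition 5.3 applies to $f=(s-H)_+$ for at least $k-1$ components. It follows that
$$\mu(H<s)>(1-\varepsilon)\frac{k-1}{k}\ge\alpha,$$
which is impossible for an $\alpha$-quantile.

The curvature can still be small. Suppose that all components output $x$, and that a better string $y$ lies at distance $d$. By (2), raising one $\lambda$ slightly from zero lowers $F$ by at least
$$\frac{\lambda}{\alpha k}\,\eta^d(1-\eta)^{n-d}\big(H(x)-H(y)\big).$$
The coefficient of the energy gap is inverse-polynomial in $n$ for each fixed $d$, but exponentially small when $d$ is proportional to $n$.

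## 6 On shallower circuits and other objectives

The proof of Theorem 4.1(b) extends to any form that cannot hold two distant strings at the same time.

**Proposition 6.1.** *Consider a continuous form on a compact parameter space, and let*
$$\beta=\max_\theta\min\{\mu_\theta(0^n),\mu_\theta(1^n)\}.$$
*If $\alpha>2\beta$, the form has a trap for some QUBO.*

If $\mu_\theta(1^n)<\alpha$ for all $\theta$, any global minimum for $H=-|x|$ is a trap. Otherwise take (5) and $D=\{\theta:\mu_\theta(0^n)\le\mu_\theta(1^n)\}$. A point with $\mu_\theta(1^n)\ge\alpha$ lies in $D$ and has $F\le1$. Where the two probabilities are equal, (6) gives $F>1$ for large $M$. So the minimum of $F$ over $D$ is a local minimum, and it has $\mu_\theta(0^n)\le\beta<\alpha$. This proves the proposition.

We apply it first to the depth-one form of [1]. A layer of all-to-all controlled-Z gates multiplies $|x\rangle$ by
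$$(-1)^{\binom{|x|}2}=\tfrac{1-i}2\,i^{|x|}+\tfrac{1+i}2\,(-i)^{|x|}.$$
Y-rotations are real, so the output state is $\frac{1-i}2\phi+\frac{1+i}2\bar\phi$ for a product state $\phi$. Hence $\mu\le2\pi_q$ pointwise for some $q$, and $\beta\le2^{1-n}$. The same bound holds if ancillas are added or angles are frozen. Thus there are traps whenever $\alpha>2^{2-n}$, and the depth-two construction of Section 3 has no analogue at depth one.

Next we use a standard light-cone argument, as in [18]. If $r$ output bits are mutually independent for all $\theta$, then $\beta\le2^{-r}$. For the nearest-neighbor form on a ring, used in the hardware experiments of [1], we can take $r=\lfloor n/(2p+1)\rfloor$. For any $L$ layers of two-qubit gates on a product input, greedily selecting disjoint light cones gives $r\ge n/4^L$. At constant $\alpha$, avoiding traps therefore requires $p=\Omega(n)$ on the ring and $L=\Omega(\log n)$ in general.

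A linear number of parameters is also necessary when each of the $m$ angles drives a single Pauli rotation. The output states then lie in a fixed subspace of dimension at most $2^m$, so $\sum_x\max_\theta\mu_\theta(x)\le2^m$. A form with no traps for any QUBO can give each string probability at least $\alpha$. Hence $m\ge n-\log_2(1/\alpha)$.

Finally, we show that Theorem 5.1 depends on the objective. The following elementary bound allows arbitrary gates, shared parameters and discarded shots.

**Proposition 6.2.** *Let $\mu_\theta$ be a $C^2$ form with $m<2^n-1$ real parameters and outcomes in $\{0,1\}^n\cup\{\bot\}$. Suppose that $\mu_{\theta^*}(x)=1$ for some string $x$. Let $\chi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Then there is a QUBO $H$ for which $x$ is not a ground state, but $\theta^*$ is second-order stationary for $\mathbb E_{\mu_\theta}\chi(H)$.*

After relabeling bit values, we may assume $x=0^n$. For each outcome $z\ne0^n$, the function $\mu_\theta(z)$ attains its minimum at $\theta^*$. It therefore has zero gradient and a Hessian $B_z\succeq0$. For a nonzero string $y$, let $C_y$ be the sum of $B_z$ over the strings $z\ne0^n,y$.

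Suppose that for every such $y$ there is a vector $v_y\in\ker C_y$ with $B_yv_y\ne0$. Then $B_zv_y=0$ for all nonzero strings $z\ne y$. Applying each $B_z$ to a linear relation shows that these $2^n-1$ vectors are independent, which is impossible. So some $y$ has $\ker C_y\subseteq\ker B_y$, and hence $B_y\preceq KC_y$ for a constant $K$.

Choose $l$ with $y_l=1$ and, for $0<\delta\le1/2$, put
$$H(z)=\sum_{i:y_i=0}z_i+\sum_{i:y_i=1}(z_i-z_l)^2-\delta z_l .$$
Then $H(0^n)=0$, $H(y)=-\delta$, and $H\ge1/2$ on all other outcomes. At $\theta^*$ the objective has zero gradient, and its Hessian is at least
$$\big(\chi(\tfrac12)-\chi(0)\big)C_y-\big(\chi(0)-\chi(-\delta)\big)B_y .$$
This is positive semidefinite for small $\delta$, which completes the proof.

The choice $\chi(E)=E$ gives (1). The choice $\chi(E)=-e^{-\gamma E}$ gives the Gibbs and tilted objectives [9, 10] at any fixed $\gamma>0$, up to a smooth increasing transformation. The bound is attained by the real unit sphere of dimension $2^n-1$, on which every second-order stationary point of a Rayleigh quotient is a global minimum.

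Consider now the forms that can output every basis state, and require that all second-order stationary points be global minima for every QUBO. These objectives need $2^n-1$ parameters, while CVaR at any fixed $\alpha<1$ needs only $O(n)$. This comparison concerns second-order stationary points: we do not claim that $\theta^*$ is always a local minimum.

## 7 Conclusions

CVaR can remove every non-global local minimum, for all diagonal Hamiltonians, with linearly many parameters. For pools of product states we found the exact range of $\alpha$ in which this happens, and a modified pool removes degenerate saddles as well. These circuits can be sampled classically, so the advantage proved here belongs to the objective and is not a quantum speedup.

Three questions remain open. The first is whether the depth-two form of [1] has traps at small constant $\alpha$ when none of its angles is frozen. The second is whether discarded shots can be avoided in Theorem 5.1 for QUBOs. The third is how many shots are needed for the expected empirical CVaR to inherit these properties, since all our results concern the exact objective (2).

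## Appendix A. Proof of Theorem 4.1(a)

Write $w=W/k$ and $P=(q^1,\dots,q^k)$, and assume

$$\alpha\le w\,(k-1+2^{1-n})<W. \tag{7}$$

Call a coordinate of $q$ *free* if it lies in $(0,1)$. Small changes of free coordinates preserve the support of $\pi_q$. The function $q\mapsto\mathbb E_{\pi_q}f$ is multi-affine, that is, affine in each coordinate. As a function of the free coordinates, it is constant exactly when $f$ is constant on that support.

**Lemma A.1.** *Let $\Phi$ be a nonconstant multi-affine map from an open box to $\mathbb R^d$. Arbitrarily close to any point $u$ there is a point $u'$ with $\Phi(u')=\Phi(u)$ at which some partial derivative of $\Phi$ is nonzero.*

*Proof.* Expand $\Phi(u+h)-\Phi(u)=\sum_{S\ne\emptyset}c_S\prod_{i\in S}h_i$. Take an inclusion-minimal $S$ with $c_S\ne0$, and an index $i\in S$. Obtain $u'$ by adding a small $\tau>0$ to each coordinate in $S\setminus\{i\}$. By minimality, $\Phi(u')=\Phi(u)$ and $\partial_i\Phi(u')=\tau^{|S|-1}c_S$. ∎

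A point near a local maximum and with the same value is again a local maximum. The lemma therefore yields the following familiar fact.

(∗) *If $q$ is a local maximum of $\mathbb E_{\pi_q}f$ in its free coordinates, then $f$ is constant on the support of $\pi_q$.*

Suppose that $P$ is a trap, with quantile interval $[t,t']$. Recall that $t>E_0$. Every sufficiently close point with the same value of $F$ is also a trap.

**Step 1: every trap satisfies $\mu(H\le t)=\alpha$.** Otherwise $t=t'$, and $F=t-g_t/\alpha$ in a full neighborhood of $P$. Each $q^j$ is then a local maximum of $g_t(\pi_q)$. By (∗), $(t-H)_+$ is constant on the support of $\pi_{q^j}$. The constant is positive, since nearby points of $(0,1)^n$ give positive probability to $G$ and so have $g_t>0$. Thus every component is supported in $\{H<t\}$. This gives $\mu(H<t)\ge W>\alpha$, contradicting (3).

Let $A=\{H\le t\}$ and $a=\mu(A)$, so that $a=\alpha$ at $P$.

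**Step 2: every component gives $A$ positive probability.** Suppose that $\pi_{q^j}(A)=0$, and move $q^j$ to a nearby point of $(0,1)^n$. No string of $A$ loses probability, and the ground states gain some. The old minimizer $\nu=\mu|_A$ in (2) remains feasible. It can now be improved by transferring a little mass from a string of energy $t$ to a ground state. So $F$ decreases, a contradiction.

**Step 3: a coordinate that changes $a$ at no cost.** From now on we move only free coordinates, so all supports are fixed. For $s\in[t,t']$ we then have $g_s=g_t+(s-t)a$. Hence, near $P$,

$$F=\begin{cases}t-g_t/\alpha&\text{if }a\ge\alpha,\\ t'-g_{t'}/\alpha&\text{if }a\le\alpha,\end{cases} \tag{8}$$

and $F=s-g_s/\alpha$ on the set $\{a=\alpha\}$ for every $s\in[t,t']$.

Since $\alpha<W$, Step 2 shows that some component $j$ has $0<\pi_{q^j}(A)<1$. So $a$ is a nonconstant function of the free coordinates of $q^j$. Apply Lemma A.1 to the map $(g_t,a)$ in these coordinates. The resulting point has the same $g_t$, $a$ and $F$, and is again a trap with quantile interval $[t,t']$. We replace $P$ by it. There is now a free coordinate $u$ of $q^j$ with $(\partial_ug_t,\partial_ua)\ne(0,0)$.

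If $\partial_ua=0$, then (8) makes $F$ affine in $u$ with nonzero slope, which is impossible. So $\partial_ua\ne0$, and we orient $u$ so that $\partial_ua>0$.

Increasing $u$ in (8) shows that $\partial_ug_t\le0$. Equality would produce nearby traps with unique quantile $t$ and $a>\alpha$, contradicting Step 1. Decreasing $u$ shows that $\partial_ug_{t'}\ge0$. Since $\partial_ug_s$ is affine in $s$, there is an $s$ with

$$t<s\le t',\qquad\partial_ug_s=0. \tag{9}$$

Fix this $s$. The point $P$ is a local maximum of $g_s$ on $\{a=\alpha\}$. On the support of $\mu$, the function $(s-H)_+$ is positive exactly on $A$.

**Step 4: all other components are supported in $A$.** Let $l\ne j$, and change the free coordinates of $q^l$ slightly. We can restore $a=\alpha$ by a small change of $u$. The contribution of component $j$ to $g_s$ is affine in $u$, so by (9) this correction leaves it exactly unchanged. Therefore $q^l$ is a local maximum of $g_s(\pi_q)$ in its free coordinates. By (∗), $(s-H)_+$ is constant on the support of $\pi_{q^l}$, and by Step 2 the constant is positive. Hence $\pi_{q^l}(A)=1$.

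**Step 5: the remaining component satisfies $\pi_{q^j}(A)>2^{1-n}$.** Write $q=q^j$. The constraint $a=\alpha$ is regular, so by Lagrange's condition $\nabla g_s$ is a multiple of $\nabla a$ in the free coordinates. By (9), the multiple is zero. For every free coordinate $i$ of $q$ we thus have
$$0=\partial_ig_s(\pi_q)=\frac{\mathbb E_{\pi_q}\big[(s-H(x))_+\,(x_i-q_i)\big]}{q_i(1-q_i)}.$$
Consequently the probability distribution $\nu(x)\propto\pi_q(x)(s-H(x))_+$ has the same one-bit marginals $\nu_i$ as $\pi_q$. For coordinates that are not free, this is automatic. Moreover, $\nu$ is supported in $A$.

Let $S$ denote Shannon entropy in bits. Jensen's inequality and the bound $S(\nu)\ge S(\nu_l)$ give, for every index $l$,
$$-\log_2\pi_q(A)\le\sum_x\nu(x)\log_2\frac{\nu(x)}{\pi_q(x)}=\sum_iS(\nu_i)-S(\nu)\le\sum_{i\ne l}S(\nu_i)\le n-1 .$$

Suppose that $\pi_q(A)=2^{1-n}$. Since $l$ is arbitrary and $n\ge2$, every $q_i$ equals $1/2$. Then $A$ consists of two strings, and they are complementary because all marginals of $\nu$ are uniform. The function $q\mapsto\pi_q(A)$ is therefore invariant under $q\mapsto\mathbf 1-q$, and its gradient vanishes at the center of the cube. This contradicts $\partial_ua\ne0$.

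Steps 4 and 5 give $\alpha=a>w(k-1)+w\,2^{1-n}$, contradicting (7). ∎

## Appendix B. Proof of Proposition 5.2

Let $J=[t,t']$ be the quantile interval at $\theta$. Let $\ell_s$ and $Q_s$ be the gradient and the Hessian quadratic form of $g_s(\mu_\theta)$ with respect to $\theta$. Every $s\in J$ attains the maximum in (2), and nearby points have their quantiles in $J$. Taylor expansion, uniformly in $s\in J$, gives

$$F(\theta+h)-F(\theta)=-\frac1\alpha\min_{s\in J}\Big(\ell_s\cdot h+\tfrac12Q_s(h)\Big)+o(|h|^2). \tag{10}$$

An outcome with $t<H<t'$ has probability zero at $\theta$. Its probability therefore has zero gradient and a positive semidefinite Hessian. It follows that, on $J$,
$$\ell_s=\ell_t+(s-t)b,\qquad b=\nabla\mu_\theta(H\le t),$$
and that $s\mapsto Q_s(v)$ is convex and piecewise linear for every $v$.

If the segment $\{\ell_s:s\in J\}$ missed the origin, some $v$ would satisfy $\min_s\ell_s\cdot v>0$. Then $F$ would decrease at first order. So $\ell_{s^*}=0$ for some $s^*\in J$.

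Each $Q_s$ is block diagonal, with one block for each component. It suffices to find $s\in J$ with $\ell_s=0$ such that at most one block of $Q_s$ takes a positive value.

**Case 1: $t<t'$ and $b\ne0$.** Let $v\perp b$, and let $c$ be a subgradient of $s\mapsto Q_s(v)$ on $J$ at $s^*$. Take $h=\tau v-\tau^2c\,b/(2|b|^2)$. Since $\ell_s=(s-s^*)b$, uniformly on $J$ we have
$$\ell_s\cdot h+\tfrac12Q_s(h)=\tfrac{\tau^2}2\big(Q_s(v)-c(s-s^*)\big)+o(\tau^2)\ge\tfrac{\tau^2}2Q_{s^*}(v)+o(\tau^2).$$
Stationarity and (10) give $Q_{s^*}(v)\le0$ for all $v\perp b$. If two blocks took positive values, $Q_{s^*}$ would be positive definite on a plane. Every plane contains a nonzero vector orthogonal to $b$, so this is impossible.

**Case 2: $t=t'$ or $b=0$.** Now $\ell_s=0$ for all $s\in J$. We adapt the argument of Yuan's lemma [19]. By (10) and convexity,
$$J_v=\{s\in J:Q_s(v)\le0\}$$
is a nonempty compact interval for every $v$. We claim that these intervals have a common point.

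If not, two of them, $J_v$ and $J_{v'}$, are disjoint. Choose $s_0$ strictly between them. Then $Q_{s_0}(v)$ and $Q_{s_0}(v')$ are positive. After replacing $v'$ by $-v'$ if necessary, the cross term is nonnegative, so $Q_{s_0}>0$ on the whole segment from $v$ to $v'$.

For each $y$ on this segment, $J_y$ lies either to the left or to the right of $s_0$. The two alternatives are the closed conditions $\min_{s\in[t,s_0]}Q_s(y)\le0$ and $\min_{s\in[s_0,t']}Q_s(y)\le0$. They are mutually exclusive and both occur, which contradicts the connectedness of the segment.

At a common point $s$ of the intervals, every block of $Q_s$ is negative semidefinite. ∎

## Appendix C. Proof of Proposition 5.3

Let $Tf(x)$ be the expectation of $f$ after each bit of $x$ is flipped independently with probability $\eta$. Then $Tf>0$ everywhere. Put
$$f_\lambda=(1-\lambda)f+\lambda Tf,\qquad L=\mathbb E_{\pi_q}f_\lambda,\qquad\kappa=1-\frac1n\sum_iq_i(1-q_i).$$
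The expectation of $f$ under the component is $\Gamma=\kappa L$.

Second-order stationarity of $-\Gamma$ in the angles has two consequences for each of the variables $q_i$ and $\lambda$. If the variable lies in $(0,1)$, then $\Gamma'=0$ and $\Gamma''\le0$ in that variable. If it lies at an endpoint, it moves quadratically with its angle, so the inward derivative of $\Gamma$ is nonpositive.

First, $L>0$. Indeed, $L=0$ forces $\lambda=0$ and $\mathbb E_{\pi_q}f=0$. The inward derivative in $\lambda$ is then $\kappa\,\mathbb E_{\pi_q}Tf>0$, a contradiction.

Second, $q$ is a vertex of the cube. Suppose that $q_i\in(0,1)$, and differentiate with respect to $q_i$. We have $L''=0$, $\kappa''=2/n$, $|\kappa'|\le1/n$ and $\kappa\ge3/4$. The equation $\Gamma'=0$ gives $L'=-\kappa'L/\kappa$. Hence
$$\Gamma''=\kappa''L+2\kappa'L'=2L\Big(\frac1n-\frac{\kappa'^2}{\kappa}\Big)\ge2L\Big(\frac1n-\frac4{3n^2}\Big)>0,$$
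again a contradiction. So $q=x\in\{0,1\}^n$.

Third, $f(x)>0$. Let $x^i$ be $x$ with bit $i$ flipped. The inward derivative in $q_i$ is $f_\lambda(x^i)-(1+1/n)f_\lambda(x)$. Summing over $i$ gives

$$\sum_if_\lambda(x^i)\le(n+1)f_\lambda(x). \tag{11}$$

Suppose that $f(x)=0$, so that $f_\lambda(x)=\lambda Tf(x)=L>0$. Every $z\ne x$ is one step closer to some $x^i$ than to $x$. The noise reaches $z$ from that $x^i$ with $(1-\eta)/\eta$ times the probability of reaching it from $x$. Therefore
$$\sum_if_\lambda(x^i)\ge\lambda\sum_iTf(x^i)\ge\frac{1-\eta}\eta\,\lambda Tf(x)>(n+1)f_\lambda(x),$$
where the last step uses $\eta<1/(n+2)$. This contradicts (11).

At a vertex no shot is discarded. The component therefore outputs $x$ with probability at least $(1-\eta)^n\ge1-n\eta>1-\varepsilon$. ∎

## References

[1] P. Kl. Barkoutsos, G. Nannicini, A. Robert, I. Tavernelli and S. Woerner. Improving variational quantum optimization using CVaR. *Quantum* 4, 256 (2020). arXiv:1907.04769.

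[2] A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. *Nature Communications* 5, 4213 (2014).

[3] E. Farhi, J. Goldstone and S. Gutmann. A quantum approximate optimization algorithm. arXiv:1411.4028.

[4] L. Bittel and M. Kliesch. Training variational quantum algorithms is NP-hard. arXiv:2101.07267.

[5] E. R. Anschuetz and B. T. Kiani. Beyond barren plateaus: quantum variational algorithms are swamped with traps. arXiv:2205.05786.

[6] J. Lee, A. B. Magann, H. A. Rabitz and C. Arenz. Progress toward favorable landscapes in quantum combinatorial optimization. arXiv:2105.01114.

[7] I. Kolotouros and P. Wallden. An evolving objective function for improved variational quantum optimisation. arXiv:2105.11766.

[8] P. Díez-Valle, D. Porras and J. J. García-Ripoll. Quantum variational optimization: the role of entanglement and problem hardness. arXiv:2103.14479.

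[9] L. Li, M. Fan, M. Coram, P. Riley and S. Leichenauer. Quantum optimization with a novel Gibbs objective function and ansatz architecture search. *Physical Review Research* 2, 023074 (2020).

[10] Y. Qiu, J. Lumbreras, X. Li and P. Rebentrost. Quantum tilted loss in variational optimization: theory and applications. arXiv:2605.02850.

[11] P.-D. Letourneau, D. Jones, M. Morse and M. H. Langston. An efficient framework for global non-convex polynomial optimization over the hypercube. arXiv:2308.16731.

[12] S. Liang, R. Sun, J. D. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS* (2018).

[13] N. Grinsztajn, D. Furelos-Blanco, S. Surana, C. Bonnet and T. D. Barrett. Winner takes it all: training performant RL populations for combinatorial optimization. *NeurIPS* (2023).

[14] T. Guilmeau, E. Chouzenoux and V. Elvira. A divergence-based condition to ensure quantile improvement in black-box global optimization. arXiv:2402.01277.

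[15] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Optimizing solution-samplers for combinatorial problems: the landscape of policy-gradient methods. arXiv:2310.05309.

[16] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471 (2002).

[17] Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

[18] S. Bravyi, A. Kliesch, R. Koenig and E. Tang. Obstacles to variational quantum optimization from symmetry protection. *Physical Review Letters* 125, 260505 (2020).

[19] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming* 47, 53–63 (1990).
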